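# Optimal control of non-convex rate-independent systems via discrete vanishing viscosity – Sharp step size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a finite dimensional rate-independent system whose non-convex energy has a bounded, locally Lipschitz Hessian. The control is an $H^1$ load that enters the energy linearly, and the states are normalized parametrized BV solutions. The system is regularized with viscosity $\varepsilon$ and discretized by the implicit Euler method with uniform step size $\tau$. For the state equation, the condition $\tau/\varepsilon\to0$ is known to suffice. Within this regime, we prove that the optimal values converge for all data if and only if $\tau=o(\varepsilon^{3/2})$. For the class of smooth yield surfaces, the necessary and sufficient condition is $\tau=o(\varepsilon^{7/5})$. Under these conditions global minimizers converge along subsequences, whether or not the optimal states jump. Necessity is shown by two fixed planar examples with $C^\infty$ energies, whose elastic domains are a regular hexagon and a disc.

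## 1 Introduction

If the energy $\mathcal E$ is not convex, solutions of the rate-independent system
$$0\in\partial\mathcal R(\dot z(t))+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0\in\mathbb R^n,\tag{RIS}$$
may jump and need not be unique. Knees, Meyer and Sievers [KMS21] take the load $\ell\in H^1(0,T;\mathbb R^n)$ as a control. With the elastic domain $K:=\partial\mathcal R(0)$, their problem reads
$$\left.\begin{aligned}\min\quad&j(\hat z(S))+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t.}\quad&(S,\hat t,\hat z)\text{ is a normalized parametrized BV solution for }\ell,\\&\ell(0)-\nabla\mathcal E(z_0)\in K,\qquad \ell(T)-\nabla\mathcal E(\hat z(S))\in K.\end{aligned}\right\}\tag{OCP}$$
They prove that a minimizer exists, and that minimizers of viscously regularized problems converge provided some optimal state has no jumps [KMS21, Theorems 4.4 and 6.3]. They also propose the viscous problems as a basis for numerical algorithms [KMS21, Remark 6.5].

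Such an algorithm has to discretize time. We determine exactly how small the step size must be for the standard scheme. With $\tau=T/N$ and $t_k=k\tau$, consider
$$\left.\begin{aligned}\min\quad&j(z_N)+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t.}\quad&\ell(t_k)-\nabla\mathcal E(z_k)\in\partial\mathcal R\Big(\frac{z_k-z_{k-1}}\tau\Big)+\varepsilon\,\frac{z_k-z_{k-1}}\tau,\quad 1\le k\le N,\\&\ell(0)-\nabla\mathcal E(z_0)\in K,\qquad\operatorname{dist}(\ell(T)-\nabla\mathcal E(z_N),K)\le\mathrm{tol}_\varepsilon.\end{aligned}\right\}\tag{OCP$_{\varepsilon,\tau}$}$$
Any tolerances $\mathrm{tol}_\varepsilon\ge0$ tending to zero are allowed; the choice in [KMS21] is $\varepsilon^{1/8}$. The loads may range over all of $H^1$ or over the continuous piecewise affine functions on the grid. We denote the two optimal values by $V_0$ and $V_{\varepsilon,\tau}$.

Under the assumptions of Section 2, which include $\tau/\varepsilon\to0$, Theorem 6.1 gives the following.

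1. $V_{\varepsilon,\tau}\to V_0$ holds for all data if and only if $\tau=o(\varepsilon^{3/2})$.
2. It holds for all data with a smooth yield surface $\partial K$ if and only if $\tau=o(\varepsilon^{7/5})$.

For example, $\tau=\varepsilon^{4/3}$ is an admissible choice for the state equation. In both of our examples, however, it makes every accumulation point of the discrete minimizers non-optimal.

The exponents have a simple heuristic explanation. During a jump, the scheme commits an error of order $h=\tau/\varepsilon$, which may cause the state to miss its resting point. Correcting the load by $h$ within time $\theta$ costs $h^2/\theta$. Near a corner of $K$ only $\theta\sim\varepsilon$ may be available. On a smooth yield surface, a missed resting point leaves a bottleneck whose passage takes time $\theta\sim\varepsilon h^{-1/2}$. This gives the costs $h^2/\varepsilon$ and $h^{5/2}/\varepsilon$. The main difficulty in the lower bounds is to exclude all cheaper corrections, such as shifting the load or moving the state before the jump.

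We now relate this to earlier work. Parametrized solutions go back to [EM06]. For a fixed smooth load, convergence of the viscous incremental scheme under $\tau/\varepsilon\to0$ is due to Mielke, Rossi and Savaré [MRS12, Theorem 4.11]. Other schemes are analyzed in [Kne19], where the practical difficulty of coupling $\varepsilon$ and $\tau$ is pointed out. Existence of optimal controls for BV solutions is treated in [KT18], and the viscous approximation is pursued further in [And25]. Time discretizations of control problems are studied in [Wac12] for a uniformly convex energy, and in [MR09, Rin09] for energetic solutions, using approximate incremental minimizers. We know of no earlier step size threshold for (OCP$_{\varepsilon,\tau}$).

Two ideas are borrowed. Our treatment of slow motion in Lemma 4.2 adapts the quadratic penalization of [KMS21, Section 5]. That discretization perturbs connecting orbits is classical for smooth differential equations [Bey87, FS96].

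**Plan of the paper.** Section 2 fixes the setting. Section 3 shows that limits of discrete solutions are feasible. Recovery sequences are constructed in Section 4, and Section 5 contains the two examples. The main theorem is stated and proved in Section 6. An appendix completes the construction of the hexagonal example.

## 2 Notation and standing assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\ell\|_{H^1}^2=\int(|\ell|^2+|\dot\ell|^2)\,dt$, and $\Delta x_k=x_k-x_{k-1}$. Generic positive constants $c,C$ do not depend on $\varepsilon$ and $\tau$.

**Energy.** The function $\mathcal E\in C^2(\mathbb R^n)$ has a locally Lipschitz Hessian and satisfies $|\nabla^2\mathcal E|\le\Lambda$ and $\mathcal E(z)\ge c|z|^2-C$. This is [KMS21, Assumption 5.1].

**Dissipation.** The potential $\mathcal R:\mathbb R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and positively 1-homogeneous, with $\mathcal R\ge c|\cdot|$. Let $\Pi$ be the projection onto $K$ and $F:=\mathrm{id}-\Pi$. Both maps are 1-Lipschitz, and
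$$\varepsilon v=F(\xi)\iff\xi-\varepsilon v\in\partial\mathcal R(v),\qquad F(\Pi\xi+\chi F(\xi))=\chi F(\xi)\quad(\chi\ge0).\tag{2.1}$$
The contact potential satisfies
$$\mathfrak p(v,\xi):=\mathcal R(v)+|v||F(\xi)|\ge\langle\xi,v\rangle.\tag{2.2}$$
Equality holds if and only if $\Pi\xi\in\partial\mathcal R(v)$ and $\langle F(\xi),v\rangle=|F(\xi)||v|$.

We call the yield surface *smooth* if $K=K_0+\overline{B_\varrho(0)}$ for a closed convex set $K_0$ and some $\varrho>0$. This includes $\mathcal R=|\cdot|$ and all ellipsoidal $K$.

**Solutions.** A Lipschitz curve $(\hat t,\hat z)$ on $[0,S]$ has the *stress* $\hat\xi:=\ell\circ\hat t-\nabla\mathcal E(\hat z)$. It is a *normalized parametrized BV solution* if $\hat t(0)=0$, $\hat t(S)=T$, $\hat z(0)=z_0$ and, almost everywhere,
$$\hat t'\ge0,\qquad\hat t'F(\hat\xi)=0,\qquad\hat t'+\mathfrak p(\hat z',\hat\xi)=1,\qquad\mathfrak p(\hat z',\hat\xi)=\langle\hat\xi,\hat z'\rangle.\tag{2.3}$$
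This is [KMS21, Definition 3.6], with the energy identity differentiated. The *viscous jumps* are the components of the set $\{\hat\xi\notin K\}$.

A *viscous arc* with load $\ell^0\in\mathbb R^n$ is a Lipschitz curve $\gamma:[0,L]\to\mathbb R^n$ whose stress $\xi^0:=\ell^0-\nabla\mathcal E(\gamma)$ lies in $K$ exactly at $0$ and $L$, and which satisfies $\gamma'=F(\xi^0)/|F(\xi^0)|$ on $(0,L)$. By (2.2) and (2.3), every viscous jump of a feasible point of (OCP) becomes a viscous arc when parametrized by arc length.

**Data and parameters.** We fix $T,\beta>0$ and a continuous function $j$ that is bounded from below. We consider sequences $(\varepsilon,\tau)$ with
$$\varepsilon\to0,\qquad h:=\tau/\varepsilon\to0,$$
and index them by $\varepsilon$. Landau symbols refer to this limit and are uniform in the time index. We call $t/\varepsilon$ the *fast time*, so that one step takes fast time $h$.

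## 3 Analysis of the discrete state system

Write $\ell_k=\ell(t_k)$. By (2.1), the scheme is equivalent to
$$\Delta z_k=hF(\xi_k),\qquad\xi_k:=\ell_k-\nabla\mathcal E(z_k).\tag{3.1}$$
For $h\Lambda<1$, which we assume, the contraction principle gives a unique solution that depends continuously on the $\ell_k$. The constant load $\nabla\mathcal E(z_0)$ is feasible. Hence (OCP$_{\varepsilon,\tau}$) has minimizers, and their loads are bounded in $H^1$ uniformly in $\varepsilon$ and $\tau$.

The next lemma is the reparametrization argument of [EM06, MRS12], with varying loads.

**Lemma 3.1.** *Let $\ell_\varepsilon\rightharpoonup\ell$ in $H^1$ be feasible for* (OCP$_{\varepsilon,\tau}$)*. Along a subsequence, suitable parametrizations $(\hat t_\varepsilon,\hat z_\varepsilon)$ of the polygons through the points $(t_k,z_k)$ converge uniformly to a curve $(\hat t,\hat z)$. The limit $(S,\hat t,\hat z,\ell)$ is feasible for* (OCP)*, and $z_N\to\hat z(S)$.*

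*Proof.* Set
$$\mathfrak p_k:=\mathfrak p(\Delta z_k,\xi_k)=\mathcal R(\Delta z_k)+|\Delta z_k|^2/h=\langle\xi_k,\Delta z_k\rangle.$$
Taylor's formula and $h\Lambda<1$ give
$$\mathcal E(z_k)-\langle\ell_k,z_k\rangle+\tfrac12\mathfrak p_k\le\mathcal E(z_{k-1})-\langle\ell_{k-1},z_{k-1}\rangle-\langle\Delta\ell_k,z_{k-1}\rangle.$$
Since $\sum|\Delta\ell_k|\le C$, summation and coercivity yield
$$\max|z_k|+\sum\mathfrak p_k\le C,\qquad\sum\tau|F(\xi_k)|^2\le C\varepsilon,\qquad|\Delta z_k|\le Ch.$$

Interpolate $(t_k,z_k)$ affinely at the nodes $s_k:=t_k+\sum_{i\le k}\mathfrak p_i$, and put $\bar\xi_\varepsilon:=\xi_k$ on $(s_{k-1},s_k]$. Then
$$1-\hat t_\varepsilon'=\mathfrak p(\hat z_\varepsilon',\bar\xi_\varepsilon)=\langle\bar\xi_\varepsilon,\hat z_\varepsilon'\rangle.$$
Extend all functions constantly beyond $s_N$. Along a subsequence, $s_N\to S$, the curves converge weakly-$*$ in $W^{1,\infty}$, and $\bar\xi_\varepsilon\to\hat\xi$ uniformly.

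In the limit we obtain $\hat t'\ge0$, $\hat t'+\langle\hat\xi,\hat z'\rangle=1$ and $\int\hat t'|F(\hat\xi)|^2\,ds=0$. Lower semicontinuity gives $\int\mathfrak p(\hat z',\hat\xi)\,ds\le\int\langle\hat\xi,\hat z'\rangle\,ds$, so equality holds almost everywhere in (2.2). The constraints at both ends pass to the limit by uniform convergence. ∎

## 4 Reverse approximation

We consider the two conditions

- **(A)** $\tau=o(\varepsilon^{3/2})$;
- **(B)** the yield surface is smooth and $\tau=o(\varepsilon^{7/5})$.

Recovery sequences will be assembled from *blocks*. A block is a finite sequence $(x_k,\xi_k)_{k=0}^M$ with $\Delta x_k=hF(\xi_k)$. Its loads are $\ell_k:=\xi_k+\nabla\mathcal E(x_k)$, its *duration* is $M\tau$, and its *action* is $\mathcal A:=\sum|\Delta\ell_k|^2/\tau$. Thus $\mathcal A$ is the Dirichlet integral of the piecewise affine load. Two blocks can be concatenated when the last pair of one is the first pair of the other.

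**Lemma 4.1** (Sampling). *Let $\xi\in H^1(0,\theta;\mathbb R^n)$ with $\xi(\theta)\in K$, and let $\varepsilon\dot y=F(\xi)$. Extend both functions constantly beyond $\theta$. Given $x_0$, consider the block with $\xi_k=\xi(k\tau)$ and $M=\lceil\theta/\tau\rceil$, and set $\eta:=|x_0-y(0)|+h\|\dot\xi\|_{L^1}$. Then $|x_k-y(k\tau)|\le\eta$ and*
$$\sqrt{\mathcal A}\le\Big\|\frac d{dt}\big(\xi+\nabla\mathcal E(y)\big)\Big\|_{L^2}+C\big(h\|\dot\xi\|_{L^2}+\eta\|\dot y\|_{L^2}\big),$$
*where $C$ depends only on $\mathcal E$ and on a bound for $\|y\|_\infty+\eta$.*

*Proof.* Let $x$ be the piecewise affine interpolant of the $x_k$, and let $e=x-y$. On $(t_{k-1},t_k)$ we have $|\dot e|\le\varepsilon^{-1}\int_{t_{k-1}}^{t_k}|\dot\xi|\,dt$. Hence $\|e\|_\infty\le\eta$ and $\|\dot e\|_{L^2}\le h\|\dot\xi\|_{L^2}$.

The function $\xi+\nabla\mathcal E(x)$ interpolates the $\ell_k$, so its Dirichlet integral is at least $\mathcal A$. It remains to use
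$$\frac d{dt}\big(\nabla\mathcal E(x)-\nabla\mathcal E(y)\big)=\nabla^2\mathcal E(x)\dot e+\big(\nabla^2\mathcal E(x)-\nabla^2\mathcal E(y)\big)\dot y.\qquad∎$$

**Lemma 4.2** (Slow motion). *Let $\zeta,z\in H^1(0,\Theta;\mathbb R^n)$ satisfy $\zeta\in\partial\mathcal R(\dot z)$ almost everywhere. Let $[r_\varepsilon^-,r_\varepsilon^+]\subset[0,\Theta]$ with $r_\varepsilon^\pm\to r^\pm$, and let $x^\varepsilon\to z(r^-)$. There are blocks from $(x^\varepsilon,\zeta(r^-_\varepsilon))$ to $(\tilde x^\varepsilon,\zeta(r^+_\varepsilon))$ such that*
$$|\tilde x^\varepsilon-z(r_\varepsilon^+)|\le|x^\varepsilon-z(r_\varepsilon^-)|+o(\sqrt\varepsilon)+O(h).$$
*Their durations tend to $r^+-r^-$, and the squared $H^1$ norms of their piecewise affine loads are at most $\|\zeta+\nabla\mathcal E(z)\|^2_{H^1(r^-,r^+)}+o(1)$.*

*Proof.* On $[r^-_\varepsilon,r^+_\varepsilon]$ solve
$$\varepsilon\dot y=F(\zeta+z-y),\qquad y(r_\varepsilon^-)=z(r_\varepsilon^-).$$
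Put $e=y-z$ and $\xi=\zeta-e$. By (2.1) and the monotonicity of $\partial\mathcal R$, we have $\langle e+\varepsilon\dot y,\dot e\rangle\le0$. Therefore
$$\frac{|e(t)|^2}{2\varepsilon}+\int_{r_\varepsilon^-}^t|\dot e|^2\le-\int_{r_\varepsilon^-}^t\langle\dot z,\dot e\rangle.$$
It follows that $\dot e$ is bounded in $L^2$ and that $e\to0$ uniformly. Thus $\dot e$, extended by zero, tends weakly to zero. The right-hand side is equicontinuous in $t$ and so tends to zero uniformly. Consequently,
$$\|\dot e\|_{L^2}\to0,\qquad\|e\|_\infty=o(\sqrt\varepsilon).$$
In particular, the $H^1$ distance between $\xi+\nabla\mathcal E(y)$ and $\zeta+\nabla\mathcal E(z)$ tends to zero.

Append a time interval of length $\varepsilon$ on which $\xi$ returns affinely to $\zeta(r_\varepsilon^+)\in K$, and continue $y$ by $\varepsilon\dot y=F(\xi)$. On this interval, $|\dot\xi|,|\dot y|\le\|e\|_\infty/\varepsilon$. It therefore contributes $o(1)$ to their $L^2$ norms and $o(\sqrt\varepsilon)$ to the displacement. Lemma 4.1 now applies, with $\|\dot\xi\|_{L^2}$ and $\|\dot y\|_{L^2}$ bounded. ∎

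Let $d:=h+\sqrt\varepsilon$. We call an error *negligible* if it is $o(\sqrt\varepsilon)$ under (A), or $O(d)$ under (B). In either case, Lemma 4.2 preserves negligible errors.

**Lemma 4.3** (Fast motion). *Assume* (A) *or* (B)*, and let $\gamma$ be a viscous arc. There are $\sigma_\varepsilon^-\searrow0$ with the following property. If $x^\varepsilon-\gamma(\sigma_\varepsilon^-)$ is negligible, there exist $\sigma_\varepsilon^+\in[0,L]$ tending to $L$ and blocks from $(x^\varepsilon,\Pi\xi^0(\sigma_\varepsilon^-))$ to $(\tilde x^\varepsilon,\Pi\xi^0(\sigma_\varepsilon^+))$ such that $\tilde x^\varepsilon-\gamma(\sigma_\varepsilon^+)$ is negligible. The loads of these blocks are bounded, and their durations and actions tend to zero.*

Here $\sigma_\varepsilon^-\searrow0$ means convergence to zero from above. We omit the index $\varepsilon$ in the proof.

*Proof under* (A). Let $a=\varepsilon^{3/4}$, and let $[\sigma^-,\sigma^+]$ be the maximal interval around $L/2$ on which $|F(\xi^0)|\ge a$. Define $\xi$ in three phases.

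1. It moves affinely from $\Pi\xi^0(\sigma^-)$ to $\xi^0(\sigma^-)$ in time $\varepsilon$.
2. It equals $\xi^0(\sigma(t))$, where $\varepsilon\dot\sigma=|F(\xi^0(\sigma))|$, until $\sigma=\sigma^+$. This takes time at most $\varepsilon L/a\to0$.
3. It moves affinely to $\Pi\xi^0(\sigma^+)$ in time $\varepsilon$.

Let $y$ be the solution of $\varepsilon\dot y=F(\xi)$ that equals $\gamma(\sigma(t))$ in the second phase. There the load $\xi+\nabla\mathcal E(y)$ is constant. The other phases move $y$ by $O(a)$ and contribute $O(a^2/\varepsilon)=o(1)$ to the Dirichlet integral of the load. Moreover,
$$\|\dot\xi\|_{L^1}\le C,\qquad\|\dot\xi\|_{L^2}+\|\dot y\|_{L^2}\le C/\sqrt\varepsilon.$$
Since $h=o(\sqrt\varepsilon)$, Lemma 4.1 applies with $\eta=o(\sqrt\varepsilon)$ and gives the claim. ∎

*Proof under* (B). Put $b:=\operatorname{dist}(\cdot,K_0)-\varrho$ and $\nu:=\nabla b$. Then $F=b_+\nu$, and $\nu$ is locally Lipschitz on $\{b>-\varrho\}$. Extend $\gamma$ slightly beyond $L$ as a solution of $\gamma'=\nu(\ell^0-\nabla\mathcal E(\gamma))$. The function $g:=b(\xi^0)$ has the Lipschitz derivative $g'=-\nabla^2\mathcal E(\gamma)[\gamma',\gamma']$.

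*(i) Parameters.* Call an end of the arc *tangential* if $g'$ vanishes there, and *transversal* otherwise. On the half of $[0,L]$ adjacent to a tangential end, we have Glaeser's inequality [Gla63]
$$|g'|\le C\sqrt g.\tag{4.1}$$
Indeed, extend $g$ by zero across that end, and let $C_1$ be a Lipschitz constant of $g'$. Then
$$0\le g\big(\sigma-g'(\sigma)/C_1\big)\le g(\sigma)-g'(\sigma)^2/(2C_1).$$

To each end we assign a level $a$ and a fast time $\vartheta$:
$$(a,\vartheta)=(\varepsilon^{3/4},1)\ \text{ if transversal},\qquad(a,\vartheta)=\big((d\varepsilon^{2/5})^{1/2},\,c_0a^{-1/2}\big)\ \text{ if tangential}.$$
The constant $c_0$ is fixed below. By (B), a tangential end has $d=o(a)$ and $a=o(\varepsilon^{2/5})$. For both types,
$$a^2/(\varepsilon\vartheta)\to0,\qquad a\vartheta\to0,\qquad\varepsilon\vartheta\to0.\tag{4.2}$$
Write $a_-$ and $a_+$ for the levels at $0$ and $L$. Let $\sigma^-$ be the largest $\sigma<L/2$ with $g(\sigma)=a_-$.

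*(ii) The block.* Set $x_0=x^\varepsilon$ and $\bar\ell:=\xi^0(\sigma^-)+\nabla\mathcal E(x_0)=\ell^0+O(d)$. For numbers $\chi_k\in[0,1]$ with $\chi_0=0$, define
$$X_k:=\bar\ell-\nabla\mathcal E(x_k),\qquad\Delta x_k=h\chi_kF(X_k),\qquad\xi_k:=\Pi X_k+\chi_kF(X_k).$$
Each step is uniquely solvable by contraction. By (2.1), this is a block with loads $\ell_k=\bar\ell-(1-\chi_k)F(X_k)$.

Put $b_k:=b(X_k)$ and $\sigma_k:=\sigma^-+\sum_{i\le k}|\Delta x_i|$. The $x_k$ are implicit Euler iterates, with steps $O(h)$, for a perturbation of size $O(d)$ of the equation for $\gamma$. As long as $\sigma_k$ stays in the domain of the extended arc, Gronwall's lemma and the mean value theorem give
$$x_k=\gamma(\sigma_k)+O(d),\quad b_k=g(\sigma_k)+O(d),\quad\Delta b_k=h\chi_kq_k(b_k)_+,\quad q_k=g'(\sigma_k)+O(d).\tag{4.3}$$
Since $b_0=a_->0$, all $b_k$ are positive and $b_k=(1+O(h))b_{k-1}$. Also,
$$|F(X_k)-F(X_{k-1})|\le Chb_k(|q_k|+b_k).\tag{4.4}$$

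A *ramp* consists of $\lceil\vartheta/h\rceil$ steps during which $\chi_k$ changes affinely between $0$ and $1$. We start with a ramp up. We then keep $\chi_k=1$ until the first index with $\sigma_k\ge L/2$ and $b_k\le a_+$, and we finish with a ramp down. Each ramp uses the parameters of its end.

*(iii) The ramps.* Suppose a ramp starts near its end with $b_k=(1+o(1))a$, and with $\sigma_k<L$ in the tangential case. We claim that throughout the ramp,
$$b_k\le Ca,\qquad|q_k|\le C/\vartheta.\tag{4.5}$$
At a transversal end this follows from (4.3), because $\vartheta=1$.

At a tangential end, $\sqrt g$ is Lipschitz by (4.1). Hence $a/2\le g\le2a$ on an interval of radius $c_1\sqrt a$ around the starting value of $\sigma_k$, and this interval lies in $(0,L)$. While $\sigma_k$ is in this interval, $b_k\le3a$, so the next step advances $\sigma_k$ by at most $4ah$. With $c_0=c_1/5$, the ramp cannot leave the interval. Now (4.5) follows from (4.1) and (4.3).

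By (4.4) and (4.5), we have $|\Delta\ell_k|\le Cha/\vartheta$. The action of a ramp is therefore at most $Ca^2/(\varepsilon\vartheta)$. By (4.2), its action, its duration and its displacement tend to zero.

*(iv) The middle part.* Here $\ell_k=\bar\ell$, so there is no action. For $\sigma_k\le L/2$ we have $b_k\ge a_-/2$. At a tangential start this follows from $g\ge a_-$ and $d=o(a_-)$. At a transversal start, $q_k>0$ near $\sigma=0$, and $b_k\ge c$ on the remainder of this half. Beyond $L/2$ we have $b_k>a_+$ until the middle part stops. Each step thus advances $\sigma_k$ by at least $ch\varepsilon^{3/4}$.

If $L$ is transversal, then $b_k>0$ and (4.3) force $\sigma_k\le L+O(d)$, also during the ramp down. If $L$ is tangential, then $b_k=O(d)<a_+$ as soon as $|\sigma_k-L|=O(h)$, so the middle part stops before $L$. In both cases it stops after time $O(\varepsilon^{1/4})$, with $b_k=(1+O(h))a_+$ and $\sigma_k\to L$. Hence (iii) applies to the ramp down.

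At the last index $M$, set $\sigma^+:=\min\{\sigma_M,L\}$. Then
$$x_M=\gamma(\sigma^+)+O(d),\qquad\xi_M=\Pi X_M=\Pi\xi^0(\sigma^+)+O(d).$$
Finally, move the stress affinely within $K$ to $\Pi\xi^0(\sigma^+)$ in $\lceil d/\tau\rceil$ steps. This leaves the state fixed and has action $O(d)$. ∎

**Proposition 4.4** (Reverse approximation). *Let $(S,\hat t,\hat z,\ell)$ be feasible for* (OCP)*. Assume* (A)*, or* (B)*, or that this solution has no viscous jump. Then*
$$\limsup V_{\varepsilon,\tau}\le j(\hat z(S))+\tfrac\beta2\|\ell\|_{H^1}^2.$$

*Proof.* The function $\hat\ell=\ell\circ\hat t$ belongs to $H^1(0,S)$ by [KMS21, Lemma A.1]. Hence so does $\hat w:=F(\hat\xi)$. On the open set $G:=\{\hat w\ne0\}\subset(0,S)$ we have $\hat t'=0$, $\hat\ell'=0$ and $|\hat w'|\le C$. Outside $G$, we have $\hat w'=0$ almost everywhere.

Given $\delta\in(0,1)$, choose a finite union $G_\delta$ of components of $G$ with $|G\setminus G_\delta|\le\delta^2$. Put $D:=[0,S]\setminus G_\delta$ and introduce the new time
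$$r(s):=c_\delta\big(\hat t(s)+\delta s\big),\qquad c_\delta:=\frac T{T+2\delta S}.$$
The map $r$ is bi-Lipschitz, and $0<T-|r(D)|\le C\delta$. By (2.2) and (2.3), the pair $(\zeta,z):=(\Pi\hat\xi,\hat z)\circ r^{-1}$ satisfies the assumptions of Lemma 4.2. Its load is $(\hat\ell-\hat w)\circ r^{-1}$, and the squared $H^1$ norm of this load over $r(D)$ equals
$$\int_D\Big(|\hat\ell-\hat w|^2r'+\frac{|\hat\ell'-\hat w'|^2}{r'}\Big)ds\le\frac{\|\ell\|_{H^1}^2}{c_\delta}+C\delta+\frac{C|G\setminus G_\delta|}{\delta}\le\|\ell\|_{H^1}^2+C\delta.$$
The constants here do not depend on $\delta$.

Start at $(z_0,\hat\xi(0))$. On each of the finitely many arcs in $G_\delta$, use Lemma 4.3 between $\sigma_\varepsilon^-$ and $\sigma_\varepsilon^+$. On the remaining parameter intervals use Lemma 4.2. The errors stay negligible throughout. If $G$ is empty, a single slow block suffices, and only $h\to0$ is needed.

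The concatenated block ends with the stress $\hat\xi(S)\in K$ and a state $\hat z(S)+o(1)$. Its duration tends to $|r(D)|<T$. Continue it constantly up to time $T$, at an additional cost of at most $C\delta+o(1)$. The resulting piecewise affine load is feasible for any tolerance. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

## 5 Failure of reverse approximation

### 5.1 A common framework

In this section $n=2$. Both examples consist of a compact convex set $K$ containing the unit disc, a function $U\in C^\infty(\mathbb R^2)$ equal to $|z|^2/2$ outside a compact set, and a curve $\Gamma$ from $z_0$ to $z_d$. The curve is a viscous arc for the energy $U$ with load zero. The following properties will hold.

- **(H1)** The vector $\nu_0:=-\nabla U(z_0)$ has length one and lies on $\partial K$. The boundary is smooth near $\nu_0$, and $\nabla^2U(z_0)[\nu_0,\nu_0]<0$.
- **(H2)** $-\nabla U(z_d)+\lambda\nu_0\in K$ for all $\lambda\in[0,1]$.

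Since $K$ contains the unit disc, $\nu_0$ is also the outer normal at $\nu_0$. We let $\mathcal R$ be the support function of $K$ and choose
$$\mathcal E(z)=U(z)-\langle\nu_0,z\rangle,\qquad j(z)=\tfrac12|z-z_d|^2,\qquad T=\beta=1.$$
With $m:=\ell+\nu_0$, the stress is $m-\nabla U(z)$. Define
$$\ell^*(t):=-\frac{\cosh(1-t)}{\cosh1}\,\nu_0.$$
Then $m^*(t)=\lambda(t)\nu_0$, where $\lambda(0)=0$ and $0<\lambda<\frac12$ on $(0,1]$.

**Lemma 5.1.** *A feasible point of* (OCP) *is optimal if and only if $\ell=\ell^*$ and $\hat z(S)=z_d$. In that case $\hat z$ runs monotonically through $\Gamma$ while $\hat t=0$ and then rests at $z_d$.*

*Proof.* The initial constraint implies $\langle\ell(0),\nu_0\rangle\le-1$. Under this inequality, $\ell^*$ is the unique minimizer of the $H^1$ norm. By (H2), the evolution described in the lemma is feasible for $\ell^*$, and it has $j=0$. This proves the first assertion.

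Along any optimal solution,
$$(U\circ\hat z)'=\langle m^*\circ\hat t-\hat\xi,\hat z'\rangle\le-\tfrac12|\hat z'|.$$
The state therefore cannot leave $z_d$ and return to it.

Let $[0,s_0]=\{\hat t=0\}$. By (2.3), $\hat\xi(s_0)\in K$. On $[0,s_0]$, near any point of $\Gamma\setminus\{z_d\}$, the velocity is a nonnegative multiple of a Lipschitz field tangent to $\Gamma$. This field is the gradient of the signed distance to $K$, evaluated at $-\nabla U(z)$. Hence $\hat z$ follows $\Gamma$ monotonically, and $\hat z(s_0)\in\{z_0,z_d\}$.

Suppose $\hat z(s_0)=z_0$. Just after $s_0$, the velocity is a nonnegative multiple of a vector close to $\nu_0$. By (H1), $\langle-\nabla U(\hat z),\nu_0\rangle$ is then nondecreasing, so $\langle\hat\xi,\nu_0\rangle\ge1+\lambda(\hat t)>1$. This forces $\hat t'=0$ just after $s_0$, a contradiction. ∎

The examples are constructed in Sections 5.2 and 5.3, where we also prove the following lower bound.

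**Proposition 5.2.** *Let $\kappa=5/2$ for the disc example and $\kappa=2$ for the hexagon example. Suppose $h^\kappa\ge c\varepsilon$, and let $\ell_\varepsilon\rightharpoonup\ell^*$ be feasible loads with $z_N\to z_d$. Then there are a subsequence, times $T_\varepsilon\to0$ and a constant $c'>0$ such that*
$$\int_0^{T_\varepsilon}|\dot\ell_\varepsilon|^2\,dt\ge c'\,\frac{h^\kappa}{\varepsilon}.$$

The two proofs begin in the same way. By Lemmas 3.1 and 5.1, we can pass to a subsequence and find $T_\varepsilon\to0$ with $T_\varepsilon>\sqrt\varepsilon$ such that:

- **(P1)** The $z_k$ follow $\Gamma$ monotonically, up to an error $o(1)$.
- **(P2)** $z_k=z_d+o(1)$ whenever $t_k\ge T_\varepsilon-\sqrt\varepsilon$.
- **(P3)** $m_k=o(1)$ whenever $t_k\le T_\varepsilon$.

If the assertion fails, the Cauchy–Schwarz inequality gives, along a further subsequence,
$$|m_i-m_k|\le o(h^{\kappa/2})\sqrt{h|i-k|}\qquad\text{for }t_i,t_k\le T_\varepsilon.\tag{5.1}$$
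We derive a contradiction from (5.1). Only indices with $t_k\le T_\varepsilon$ will be used.

### 5.2 The disc

Let $K$ be the unit disc, so that $\mathcal R=|\cdot|$. Use polar coordinates $(r,\theta)$ with frame $(e_r,e_\theta)$. Choose a smooth positive function $p$ with
$$p(0)=1,\quad p'(0)>0,\quad p>1\text{ on }(0,\pi),\quad p(\theta)=1+4(\theta-\pi)^2\text{ near }\pi,\quad\int_0^\pi\frac{\cos\theta}{p(\theta)}\,d\theta=0.$$
Such a function exists. The first four conditions are convex in $1/p$, and under them the integral takes both signs: concentrate $1/p$ on either half of $(0,\pi)$.

Let $\Gamma$ be the upper unit semicircle from $z_0=(1,0)$ to $z_d=(-1,0)$. Near $\Gamma$, set $U=-\int_0^\theta p$, and extend $U$ by a cutoff. With $\rho:=1/r$, we have
$$-\nabla U=p(\theta)\rho\,e_\theta.$$
Thus $\Gamma$ is a viscous arc, and (H1), (H2) hold with $\nu_0=(0,1)$ and $-\nabla U(z_d)=-\nu_0$.

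*Proof of Proposition 5.2 for the disc.* Put $b_k:=|\xi_k|-1$. By (P1) and (P3), the steps have direction $e_\theta+o(1)$, so
$$\Delta\theta_k=(1+o(1))\,h\,(b_k)_+,\qquad\rho_k=1+o(1)\,\theta_k,\qquad0\le\theta_k\le\pi+o(1).\tag{5.2}$$
Let $k_1$ be the first index with $\theta_k\ge\pi/2$, and write $\bar m:=m_{k_1}=(\mu_1,\mu_2)$. For a large constant $M$, consider the window
$$W:=\{k\ge0:\ h|k-k_1|\le Mh^{-1/2}\},\qquad k_0:=\min W.$$
Its duration is $O(\varepsilon^{4/5})$, so it lies before $T_\varepsilon$ by (P2). By (5.1), on $W$ we have
$$m_k=\bar m+o(h),\qquad b_k=\bar b(z_k)+o(h),\qquad\text{where }\bar b(z):=|\bar m-\nabla U(z)|-1.$$
The constants below do not depend on $M$; only the $o$-terms do.

*(i) The start restricts the load.* Since $p'(0)>0$, there is $\theta_*\in(0,\pi/4)$ such that
$$\bar b(z_k)-\bar b(z_{k-1})\ge c\,\Delta\theta_k\qquad\text{whenever }\theta_k\le\theta_*.\tag{5.3}$$
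We claim that $\theta_{k_0}\le\theta_*$ and $\bar b(z_{k_0})\le o(h)$. If $k_0=0$, this follows from the initial constraint.

Otherwise, note that $b_k\ge c$ for $\theta_*\le\theta_k\le\pi/2$, so this range is crossed in bounded fast time. After $k_0$, a fast time of at least $\frac12Mh^{-1/2}$ is therefore spent in $\{\theta\le\theta_*\}$. Suppose $\bar b(z_{k_0})\ge\delta h$ along a subsequence, with $\delta>0$ fixed. Then (5.2) and (5.3) give $\bar b(z_k)\ge(1+ch)\bar b(z_{k-1})$ during that time. Thus $\bar b$ would reach $\delta h\exp(ch^{-1/2})\to\infty$, which is impossible. This proves the claim.

Summing (5.3) from $1$ to $k_0$ gives $|\bar m+\nu_0|-1+c\theta_{k_0}\le o(h)$. Multiplication by $|\bar m+\nu_0|+1$ yields $2\mu_2+|\bar m|^2+c\theta_{k_0}\le o(h)$. With $D:=h+\mu_1^2+|\mu_2|$, we conclude that
$$-\mu_2\ge\tfrac12\mu_1^2-o(h),\qquad-\mu_2\ge|\mu_2|-o(h),\qquad\theta_{k_0}\le CD.\tag{5.4}$$

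*(ii) The scheme drifts inward.* Write $m_r,m_\theta$ for the polar components of $m$. The integral curves of $m-\nabla U$ satisfy
$$\frac{d\rho}{d\theta}=f(\theta,\rho,m):=-\frac{\rho\,m_r}{m_\theta+p\rho}.$$
The point $z_{k-1}$ lies on the line through $z_k$ with direction $\xi_k$. With $f_k=f(\theta_k,\rho_k,m_k)$, the polar equation of that line gives $\rho_{k-1}=\rho_k\cos\Delta\theta_k-f_k\sin\Delta\theta_k$. Hence
$$\Delta\rho_k=f_k\Delta\theta_k+\big(\tfrac12+o(1)\big)(\Delta\theta_k)^2.$$

Let $\bar\rho$ solve $\bar\rho'=f(\theta,\bar\rho,\bar m)$ with $\bar\rho(\theta_{k_0})=\rho_{k_0}$. The function $f(\cdot,\cdot,\bar m)$ and its first derivatives are $o(1)$. On $W$, the error $\eta_k:=\rho_k-\bar\rho(\theta_k)$ therefore satisfies
$$\Delta\eta_k=\big(o(1)\eta_k+o(h)\big)\Delta\theta_k+\big(\tfrac12+o(1)\big)(\Delta\theta_k)^2.$$
Since $\sum\Delta\theta_k\le C$ and $\Delta\theta_k=O(h)$, we obtain $\eta_k=\frac12\sum_{k_0<i\le k}(\Delta\theta_i)^2+o(h)$. Between $\theta_*$ and $\pi/2$ we have $\Delta\theta_i\ge ch$. Consequently,
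$$\rho_k\ge\bar\rho(\theta_k)+c_1h\qquad\text{for }k\in W,\ k\ge k_1.\tag{5.5}$$

*(iii) The state cannot stop.* Along $\bar\rho$ we have
$$f=-\frac{\bar m_r}p+\frac{\bar m_r\bar m_\theta}{p^2}+o(D),\qquad\bar m_r\bar m_\theta=-\mu_1^2\sin\theta\cos\theta+o(D).$$
By (5.2) and (5.4), $\bar\rho(0)=1+o(D)$. Set $I:=\int_0^\pi\sin\theta/p\,d\theta>0$. The choice of $p$ removes the term linear in $\mu_1$, and $\int_0^\pi\sin\theta\cos\theta/p^2\,d\theta\le\frac12$. Thus
$$\bar\rho(\pi)\ge1-I\mu_2-\tfrac12\mu_1^2+o(D).\tag{5.6}$$

Write $\theta=\pi+\alpha$ with $|\alpha|\le\alpha_0$, where $\alpha_0$ is small. Let $\mathcal O$ denote terms bounded in modulus by $(C\alpha_0+o(1))(D+\alpha^2)$. Taylor expansion gives
$$\bar\rho(\pi+\alpha)=\bar\rho(\pi)+\mu_1\alpha+\mathcal O,\qquad\bar m_\theta=\mu_1\alpha-\mu_2+\mathcal O,\qquad\bar m_r^2=\mu_1^2+\mathcal O.$$
The stress has polar components $\xi_r=m_r$ and $\xi_\theta=m_\theta+p\rho$, and $|\xi|=\xi_\theta+\xi_r^2/(|\xi|+\xi_\theta)$. For $k\in W$ with $\alpha=\alpha_k:=\theta_k-\pi$ in this range, it follows that
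$$b_k=\rho_k-1+4\alpha^2+\mu_1\alpha-\mu_2+\tfrac12\mu_1^2+\mathcal O.$$
Insert (5.5) and (5.6), and then use (5.4) and $2|\mu_1\alpha|\le\frac13\mu_1^2+3\alpha^2$. This yields
$$b_k\ge c_1h-(1+I)\mu_2+2\mu_1\alpha+4\alpha^2+\mathcal O\ge c_1h+I|\mu_2|+\tfrac16\mu_1^2+\alpha^2+\mathcal O.$$
Fix $\alpha_0$ so small that $\mathcal O$ is absorbed. Since $b_k\ge c$ for $\pi/2\le\theta_k\le\pi-\alpha_0$, we obtain
$$b_k\ge c(h+\alpha_k^2)\qquad\text{for all }k\in W,\ k\ge k_1.$$
Together with (5.2) and $\Delta\theta_k=O(h)$, this implies
$$Mh^{-1/2}-h\le\sum_{k\in W,\,k>k_1}h\le C\sum_{k\in W,\,k>k_1}\frac{\Delta\theta_k}{h+\alpha_k^2}\le C\int_{\mathbb R}\frac{d\alpha}{h+\alpha^2}\le Ch^{-1/2}.$$
For large $M$ this is a contradiction. ∎

### 5.3 The hexagon

Let $\mathrm e(\varphi)=(\cos\varphi,\sin\varphi)$, and let $v^\perp$ be the rotation of $v$ by $+90^\circ$. Take
$$K=\{\xi:\ \langle\xi,\mathrm e(i\cdot60^\circ)\rangle\le1,\ i=0,\dots,5\}.$$
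The curve $\Gamma$ starts at $z_0=0$. It consists of six segments, joined by five bends. The directions $\nu_0,\dots,\nu_5$ of the segments have the angles
$$0^\circ,\ -60^\circ,\ 0^\circ,\ 60^\circ,\ 120^\circ,\ 180^\circ.$$
For $i=1,\dots,5$, define the orthonormal frame
$$a_i:=(\nu_{i-1}+\nu_i)/\sqrt3,\qquad a_i':=\nu_i-\nu_{i-1}=\varsigma_ia_i^\perp,$$
where $\varsigma_1=-1$ and $\varsigma_2=\dots=\varsigma_5=1$. The vertex $\mathsf v_i:=\frac2{\sqrt3}a_i$ of $K$ has the normal cone spanned by $\nu_{i-1}$ and $\nu_i$. The weights $\varrho_1=\varrho_2=2$, $\varrho_3=\varrho_4=\varrho_5=1$ and $\varrho=2\sqrt3$ satisfy
$$\sum_{i=1}^5\varrho_ia_i+\varrho\,\nu_5=0.\tag{5.7}$$

Up to additive constants, we prescribe $U$ as follows.

- **Near $z_0$.** In Cartesian coordinates, $U=-x-x^2/2$.
- **Near bend $i$.** In coordinates $z=o_i+xa_i+ya_i'$ with a suitable origin $o_i$, we set $U=-\langle\mathsf v_i,z\rangle-xy/\varrho_i$. The bend is the curve $(x,y)=\varrho_i(\sinh u,\cosh u)$ for $|u|\le u_0:=\operatorname{artanh}(1/\sqrt3)$.
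- **Near $z_d$.** In coordinates $z=z_d+x\nu_5+y\nu_5^\perp$, we set $U=-\langle\mathsf v,z\rangle+(x^2-y^2)/(2\varrho)$, where $\mathsf v:=\frac2{\sqrt3}\mathrm e(210^\circ)$.
- **On the open segment with direction $\nu_i$.** Here $-\nabla U=(1+v)\nu_i+\psi\nu_i^\perp$ with $v>0$ and $|\psi|<1/\sqrt3$. On the last segment, $\psi=1/\sqrt3$ is also allowed.

Appendix A shows that these prescriptions are compatible and that $\Gamma$ can be chosen simple.

Near bend $i$, the vector $w:=m-\nabla U-\mathsf v_i$ has the components
$$w_1=\langle m,a_i\rangle+y/\varrho_i,\qquad w_2=\langle m,a_i'\rangle+x/\varrho_i.\tag{5.8}$$
For $m=0$, on the bend, $F(-\nabla U)=w=(\cosh u,\sinh u)$ is tangent to $\Gamma$. The flow $\dot z=F(-\nabla U(z))$ crosses the bend in time $2\varrho_iu_0$. On the segments, $F(-\nabla U)=v\nu_i$. Thus $\Gamma$ is a viscous arc, and (H1), (H2) hold.

*Proof of Proposition 5.2 for the hexagon.*

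*(i) A first integral.* Fix a point $z_*$ on the last segment, so close to the last bend that $|\psi|<1/\sqrt3$ after the bend up to and including $z_*$. For small constant $m$, we define a function $\Phi(\cdot\,;m)$ near the part of $\Gamma$ from $z_0$ to $z_*$.

Put $Q:=w_1^2-w_2^2$. The region of bend $i$ is the set where $|w_2|\le w_1/\sqrt3$, and there $F=w$. In the region of segment $i$, the field $F$ is parallel to $\nu_i$. Set
$$\Phi=\langle\nu_i^\perp,z\rangle+C_i(m)\ \text{ for segment }i,\qquad\Phi=\varsigma_i\varrho_i\sqrt{Q/2}+C_i'(m)\ \text{ for bend }i.$$
In a bend, $\nabla\Phi=w^\perp/\sqrt{2Q}$. On its two boundary lines $2Q=|w|^2$, so this gradient equals $\nu_{i-1}^\perp$ and $\nu_i^\perp$, respectively. We can therefore choose the constants, starting with $C_0=0$, so that $\Phi$ is $C^{1,1}$, uniformly in $m$. By construction,
$$\langle\nabla\Phi,F(m-\nabla U)\rangle=0,\qquad\Phi(\cdot\,;0)=0\text{ on }\Gamma.$$

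By (5.8), changing the load from $0$ to $m$ translates the field near bend $i$ by
$$\delta_i:=-\varrho_i\big(\langle m,a_i'\rangle a_i+\langle m,a_i\rangle a_i'\big).$$
Hence $\Phi(z;m)-\Phi(z-\delta_i;0)$ is constant across that bend. Passing from segment $i-1$ to segment $i$ thus changes $C(m)-C(0)$ by
$$-\langle\nu_i^\perp-\nu_{i-1}^\perp,\delta_i\rangle=-\varrho_i\langle m,a_i^\perp\rangle.$$
Summing and using (5.7), we find, in the coordinates centered at $z_d$,
$$\Phi(z;m)=y+\varrho\langle m,\nu_5^\perp\rangle\qquad\text{near }z_*.\tag{5.9}$$
Near $z_d$, the right-hand side is $\varrho$ times the $\nu_5^\perp$-component of $\xi-\mathsf v$. This is the purpose of (5.7): a constant shift of the load has no effect on that component upon arrival.

*(ii) The scheme increases $\Phi$.* Let $k_0$ be the first index beyond the midpoint of the first segment. All steps up to $k_0$ are multiples of $\nu_0$, so $\Phi(z_{k_0};m)=0$ for every small $m$.

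From $k_0$ on, (3.1) and (P3) show that the iterates converge, on bounded intervals of fast time, to the flow $\dot z=F(-\nabla U(z))$ along $\Gamma$. They reach $z_*+o(1)$ at an index $k_1$ with $h(k_1-k_0)=O(1)$. Put $\bar m:=m_{k_1}$ and $\Phi:=\Phi(\cdot\,;\bar m)$. By (5.1), $m_k=\bar m+o(h)$ for $k_0\le k\le k_1$. Therefore $\langle\nabla\Phi(z_k),\Delta z_k\rangle=o(h^2)$, and
$$\Phi(z_k)-\Phi(z_{k-1})=o(h^2)-\int_0^1(1-s)\,\nabla^2\Phi(z_k-s\Delta z_k)[\Delta z_k,\Delta z_k]\,ds.$$
The Hessian vanishes in the regions of the segments. In bend $i$, differentiating $\langle\nabla\Phi,w\rangle=0$ along $w$ gives
$$\nabla^2\Phi[w,w]=-\frac{\varsigma_i\sqrt Q}{\sqrt2\,\varrho_i},\qquad Q=1+o(1).$$
This bend takes $(2\varrho_iu_0+o(1))/h$ steps, so it contributes $\varsigma_iu_0h/\sqrt2+o(h)$. The steps that meet a boundary line number $o(1/h)$ and contribute $o(h)$ in total. Since $\sum\varsigma_i=3$,
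$$\Phi(z_{k_1})=\big(3u_0/\sqrt2+o(1)\big)h.\tag{5.10}$$

*(iii) The error is amplified.* In the coordinates centered at $z_d$, define
$$X_k:=\langle\bar m,\nu_5\rangle-x_k/\varrho,\qquad Y_k:=\langle\bar m,\nu_5^\perp\rangle+y_k/\varrho.$$
By (P1) and (P3), all steps after $k_1$ lie in the cone spanned by $\nu_5$ and $\mathrm e(240^\circ)$. Thus $Y_k$ is nondecreasing, and $Y_k\ge ch$ by (5.9) and (5.10).

After a further bounded fast time, at an index $k_2$, the iterates have entered a small fixed neighborhood of $z_d$, with $X_{k_2}\ge c>0$. They remain there by (P1), and $t_{k_2}\le T_\varepsilon-\sqrt\varepsilon$ by (P2). In the frame $(\nu_5,\nu_5^\perp)$ we then have
$$(v_k,u_k):=\xi_k-\mathsf v=(X_k,Y_k)+m_k-\bar m.$$
For $u_k>0$, the projection formula at the vertex $\mathsf v$ reads
$$F(\xi_k)=\begin{cases}(v_k,u_k),&v_k\ge u_k/\sqrt3,\\[2pt]\big(\tfrac12v_k+\tfrac{\sqrt3}2u_k\big)_+\big(\tfrac12,\tfrac{\sqrt3}2\big),&v_k<u_k/\sqrt3.\end{cases}\tag{5.11}$$

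We show by induction that, for $k>k_2$ with $t_k\le T_\varepsilon$,
$$X_k+\tfrac23Y_k\ge0,\qquad Y_k\ge\Big(1+\frac h{4\varrho}\Big)Y_{k-1}.\tag{5.12}$$
The first inequality holds at $k_2$. The induction hypothesis and monotonicity give $Y_k\ge ch\exp(ch(k-k_2))$. By (5.1), it follows that $|m_k-\bar m|=o(1)Y_k$, uniformly in $k$. In particular, $u_k=(1+o(1))Y_k>0$.

If the first inequality failed at $k$, then $v_k<0$, and the second case of (5.11) would give $\Delta X_k=-\Delta Y_k/\sqrt3$. Since $\frac23>\frac1{\sqrt3}$, the quantity $X+\frac23Y$ would not have decreased in this step, a contradiction.

The first inequality implies $v_k\ge-u_k$. By (5.11), the second component of $F(\xi_k)$ is then at least $\frac{3-\sqrt3}4u_k\ge\frac14Y_k$. This proves (5.12).

Consequently, $Y_k$ exceeds $1$ within a time $O(\varepsilon\log(1/h))=o(\sqrt\varepsilon)$ after $t_{k_2}$, hence before $T_\varepsilon$. But $Y_k=o(1)$ by (P1) and (P3). ∎

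## 6 Approximation of optimal control problems via time discretization

**Theorem 6.1** (Main result – sharp step size conditions). *Let the assumptions of Section 2 hold, in particular $\varepsilon\to0$ and $\tau/\varepsilon\to0$.*

*(i) Suppose that $\tau=o(\varepsilon^{3/2})$, or that the yield surface is smooth and $\tau=o(\varepsilon^{7/5})$, or that some minimizer of* (OCP) *has no viscous jump. Then $V_{\varepsilon,\tau}\to V_0$. Every sequence of discrete global minimizers has a subsequence whose loads converge strongly in $H^1$ and whose parametrized states converge uniformly. The limit is a global minimizer of* (OCP).

*(ii) For the hexagon example, $\liminf\tau/\varepsilon^{3/2}>0$ implies $\liminf V_{\varepsilon,\tau}>V_0$. If $\tau/\varepsilon^{3/2}\to\infty$, then no weak accumulation point of discrete minimizers is optimal for* (OCP).

*(iii) For the disc example, the statements in (ii) hold with $7/5$ in place of $3/2$.*

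*In particular, $V_{\varepsilon,\tau}\to V_0$ holds for all data if and only if $\tau=o(\varepsilon^{3/2})$. It holds for all data with smooth yield surface if and only if $\tau=o(\varepsilon^{7/5})$.*

*Proof.* The loads $\ell_\varepsilon$ of discrete minimizers are bounded in $H^1$. By Lemma 3.1, every subsequence has a further subsequence with a feasible limit. Along it,
$$V_0\le j(\hat z(S))+\tfrac\beta2\|\ell\|_{H^1}^2\le\liminf V_{\varepsilon,\tau}.\tag{6.1}$$
If $\limsup V_{\varepsilon,\tau}\le V_0$ along this subsequence, the limit is optimal. Moreover, $j(z_N)\to j(\hat z(S))$ then implies convergence of the $H^1$ norms, so the loads converge strongly. Together with Proposition 4.4, this proves (i).

For (ii) and (iii), let $\kappa$ be as in Proposition 5.2. The relevant exponent is $1+1/\kappa$, and
$$h^\kappa/\varepsilon=\big(\tau/\varepsilon^{1+1/\kappa}\big)^\kappa.$$
Suppose that this quantity is bounded away from zero and that $\liminf V_{\varepsilon,\tau}\le V_0$. By (6.1) and Lemma 5.1, a subsequence satisfies $\ell_\varepsilon\to\ell^*$ strongly and $z_N\to z_d$. Strong convergence gives $\int_0^{T_\varepsilon}|\dot\ell_\varepsilon|^2\,dt\to0$ for all $T_\varepsilon\to0$. This contradicts Proposition 5.2.

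If $h^\kappa/\varepsilon\to\infty$, Proposition 5.2 shows that no sequence of feasible loads that is bounded in $H^1$ can satisfy both $\ell_\varepsilon\rightharpoonup\ell^*$ and $z_N\to z_d$. By Lemma 5.1, no accumulation point is optimal.

The two equivalences follow from (i)–(iii) by passing to subsequences. ∎

**Remark 6.2.** The continuity assumption of [KMS21, Assumption 5.2] excludes viscous jumps. Under it, part (i) shows that $\tau/\varepsilon\to0$ suffices. The stronger conditions are thus caused by jumps of the optimal state. For smooth yield surfaces, the proof of Lemma 4.3 uses $\tau=o(\varepsilon^{7/5})$ only at tangential ends.

**Remark 6.3.** The thresholds are worst-case statements, and both examples are deliberately tuned. We make no claim about generic data, adaptive grids or higher order schemes.

## A Appendix: Construction of the hexagonal example

First choose the lengths of the segments. Up to the point with direction $90^\circ$, the curve is a graph over the horizontal axis. If the segment with direction $60^\circ$ is long enough, the rest of the curve lies above this graph. Hence $\Gamma$ is simple.

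Next, the quadratic formulas satisfy the conditions on $v$ and $\psi$ on short adjacent pieces of the segments. This is immediate near $z_0$ and $z_d$. When bend $i$ is left in the direction $\nu_i=(\frac{\sqrt3}2,\frac12)$, formula (5.8) shows that $w$ changes in the direction $(\frac12,\frac{\sqrt3}2)$. The projected stress therefore moves from $\mathsf v_i$ into the relative interior of the edge with normal $\nu_i$. The entry into the bend is symmetric. Thus $v$ and $\psi$ extend smoothly along each segment with the required inequalities.

In coordinates $(x,y)$ along and across a segment, define
$$U^\flat(x,y):=-\int_0^x(1+v(s))\,ds-\psi(x)\,y.$$
This function has the prescribed gradient on the segment. Near each end of the segment, it differs from the adjacent quadratic formula by a function whose gradient vanishes on $\Gamma$. Choose the additive constants successively along $\Gamma$ so that these differences themselves vanish on $\Gamma$. Interpolating with cutoff functions then leaves the gradient on $\Gamma$ unchanged. A final cutoff joins the resulting function to $|z|^2/2$ away from $\Gamma$.
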